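\documentclass[onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,dsfont,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\def\T{\top}
\def\ii{\mathrm{i}}
\def\R{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\one{\mathds{1}}

\begin{document}
\begin{frontmatter}

\title{Conservatism of polyhedral dwell-time conditions for linear positive impulsive systems: volume bounds and multi-frequency worst cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The volume of the stable linear positive impulsive systems that admit no polyhedral Lyapunov function with $N$ facets or $N$ vertices is bounded from both sides. The dwell-times range over any interval with nonempty interior, the state dimension is $n\ge14$, and the volume is measured in a sufficiently large compact set of strictly positive systems with Hurwitz stable flow. It lies between $cN^{-2/d}$ and $CN^{-2/(n-1)}$, where $d=\lfloor n/2\rfloor-6$. The exponent is therefore of order $1/n$ and is determined up to a factor that tends to two. For $n\ge16$, the smallest polyhedral Lyapunov function of a random stable system in this set has infinite expected size. The lower bound comes from a set of systems of positive Lebesgue measure whose worst-case dwell-time sequences are quasi-periodic with $d$ independent frequencies. For these systems, the bounds given by periodic dwell-time sequences also converge only polynomially in the period.
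\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear positive systems \cite{Farina} model quantities that cannot change sign, such as populations, concentrations and queue lengths. Their stability can be proved with a Lyapunov function that is linear in the state, and hence by linear programming. Briat \cite{Briat17} developed this approach for positive impulsive systems under arbitrary, constant, minimum, maximum and range dwell-time. It has since been applied to interval observation and performance analysis \cite{BriatKhammash,Briat20}.

Except under constant dwell-time, the conditions of \cite{Briat17} are only sufficient. Their accuracy is assessed there by comparison with periodic impulse sequences, and polyhedral Lyapunov functions are proposed as the next step. Such functions are universal: when their size is unrestricted, they certify every exponentially stable system. They have been used for dwell-time analysis in \cite{BlanchiniColaneri,BCV,CGPS}; see \cite{Wirth,BFP} for converse theorems. Universality does not say how much of the set of stable systems is lost when the size is limited, as it is in any computation.

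It is known for switched systems that no bound on the complexity of the Lyapunov function works for all stable systems \cite{MBC,AhmadiJungers}. These results rest on special examples and do not tell how common the difficult systems are. For finite sets of matrices, there is evidence that they are rare. The worst-case product need not be periodic \cite{BouschMairesse}, but Maesumi conjectured that it is periodic almost surely (see \cite{BochiLaskawiec}). Exact polyhedral functions are found in most experiments \cite{GuglielmiProtasov}, and the bounds given by periodic products always converge faster than any power of the period \cite{Morris}. In continuous time, periodic stability implies stability under arbitrary switching up to dimension three, whereas a tensor product example of Morris shows that this fails in dimension four; see \cite{BochiMorris}.

The goal of this paper is to show that difficult systems are not rare under dwell-time constraints, even with a single flow matrix, a single jump matrix and strict positivity. For $n\ge14$ and in a large compact set of such systems, the stable systems missed by all polyhedral functions of size $N$ have a volume between $cN^{-2/d}$ and $CN^{-2/(n-1)}$, where $d=\lfloor n/2\rfloor-6$. Reducing this volume to $\epsilon$ therefore requires a size of order at least $\epsilon^{-d/2}$. The upper bound follows from the classical approximation of convex bodies. The lower bound is the main contribution. It relies on a structural result: for every $d\ge1$ and $n\ge2d+12$, the worst-case dwell-time sequences fill a torus of dimension $d$ for a set of systems of positive measure. An accurate polyhedral function must then have a facet close to most of the normal directions along this torus.

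The tori are obtained by bifurcation from a system whose worst case is a constant dwell-time. The guiding idea, that quasi-periodic minimizers can occupy a set of parameters of positive measure, comes from Aubry's work on incommensurate ground states \cite{Aubry}. The proof uses a normal form of Birkhoff type and Kolmogorov's iteration \cite{Kolmogorov} with a counterterm \cite{Moser}. The iteration is carried out in configuration space, in the spirit of \cite{SalamonZehnder,delaLlave}. It is proved here because we need explicit control of the constants, together with global optimality of the tori.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} contains the definitions and the upper bounds, and Section \ref{sec:main} states the main results. A general bifurcation theorem is proved in Section \ref{sec:tori} and applied to impulsive systems in Section \ref{sec:imp}. Section \ref{sec:example} constructs a system that satisfies its assumptions.\\

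\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones and $\rho(\cdot)$ is the spectral radius. We write $\TT^d=\R^d/2\pi\mathbb{Z}^d$, and $|\cdot|_\TT$ is the distance to zero in $\TT^d$. A vector $\omega\in\R^d$ is nonresonant if $k^\T\omega\notin2\pi\mathbb{Z}$ for all $k\in\mathbb{Z}^d\setminus\{0\}$. Square roots, exponentials and products of vectors are taken entrywise, and $\mathbb{C}^d$ carries the inner product of $\R^{2d}$. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

We study the impulsive system
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
\dot x(t)&=&Ax(t),\ t\ne t_k,\\
x(t^+)&=&Jx(t),\ t=t_k,
\end{array}
\end{equation}
with $x\in\R^n_{\ge0}$ and $n\ge2$. The dwell-times $T_k=t_{k+1}-t_k$ belong to a fixed interval $\mathcal{T}\subset\R_{>0}$ with nonempty interior. This covers arbitrary, minimum, maximum and range dwell-time.

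Let $\mathcal{S}\subset\R^{2n^2}$ be the open set of pairs $(A,J)$ such that $J>0$ and $A$ is Hurwitz stable with positive off-diagonal entries. For $R>1$, let $\mathcal{S}_R$ be the compact subset on which these positive entries lie in $[1/R,R]$, $|A_{ii}|\le R$, and the eigenvalues of $A$ have real part at most $-1/R$. Define
\begin{equation}
\Phi_k=e^{AT_k}J\cdots e^{AT_1}J,\qquad
\hat\rho=\lim_{k\to\infty}\ \sup_{T_i\in\mathcal{T}}\|\Phi_k\|^{1/k},\qquad
\rho_q=\max_{k\le q}\ \sup_{T_i\in\mathcal{T}}\rho(\Phi_k)^{1/k}.
\end{equation}
The system is called \emph{stable} if $\hat\rho<1$, that is, if the state decays geometrically with the number of jumps, uniformly over the dwell-times. The number $\rho_q$ is the best lower bound on $\hat\rho$ given by sequences of period at most $q$.

\begin{definition}[Polyhedral certificate]\label{def:cert}
Let $M_\theta$, $\theta\in\mathcal{T}$, be one of the four families $e^{A\theta}J$, $Je^{A\theta}$, $e^{A^\T\theta}J^\T$ and $J^\T e^{A^\T\theta}$. A certificate of size $N$ and rate $\gamma$ is a function $\mathcal{V}(x)=\max_{i\le N}\lambda_i^\T x$ that is positive on $\R^n_{\ge0}\setminus\{0\}$ and satisfies
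\[
\mathcal{V}(M_\theta x)\le\gamma\,\mathcal{V}(x)\qquad\text{for all }x\ge0,\ \theta\in\mathcal{T}.
\]
The infimum of the rates of all certificates of size $N$ is denoted by $\gamma_N$.
\end{definition}

The linear copositive conditions of \cite{Briat17}, with their swapped and dual versions, correspond to $N=1$. An invariant polytope with $N$ vertices gives a certificate for a transposed family. A clock-dependent polyhedral function gives a certificate by setting the clock to zero. We have $\rho_q\le\hat\rho\le\gamma_N$. These three functions are homogeneous of degree one in $J$, and they are semicontinuous on $\mathcal{S}$, hence measurable.

The next result is standard; see \cite{Protasov,Bochi} for estimates of this type.

\begin{proposition}\label{prop:upper}
There is a constant $C=C(n,R)$ such that $\gamma_N\le\hat\rho\,(1+CN^{-2/(n-1)})$ and $\rho_q\ge\hat\rho\,e^{-C/q}$ on $\mathcal{S}_R$.
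\end{proposition}
\begin{proof}
For $x\ge0$ we have $nR^2Jx\ge(\one^\T x)J\one$, and hence $nR^2\Phi_kx\ge(\one^\T x)\Phi_k\one$. Taking $x=\Phi_k\one$ gives
\[
\one^\T\Phi_k\one\le nR^2\rho(\Phi_k)\le nR^2\hat\rho^k.
\]
By submultiplicativity, the supremum of the left-hand side is at least $\hat\rho^k$. This proves the second inequality.

The same estimate shows that the closed convex hull $\mathcal{L}$ of the vectors $\hat\rho^{-k}\Phi_k^\T\one$, $k\ge0$, is bounded in terms of $n$ and $R$. Its support function $\mathcal{V}_\infty$ satisfies $\mathcal{V}_\infty(e^{A\theta}Jx)\le\hat\rho\,\mathcal{V}_\infty(x)$. Every compact convex subset of the unit ball of $\R^n$ is within Hausdorff distance $C_nN^{-2/(n-1)}$ of the convex hull of $N$ of its points \cite{Dudley,BI}. Apply this to $\mathcal{L}$, reserving one of the $N$ points for $\one$. The resulting function satisfies $\mathcal{V}\le\mathcal{V}_\infty\le(1+CN^{-2/(n-1)})\mathcal{V}$ on the orthant, which proves the first inequality.
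\end{proof}

We also use Hilbert's projective metric $d_H(x,x')=\max_{i,j}\log(x_ix_j'/x_jx_i')$ on positive vectors. It is not expanded by $e^{A\theta}$, $\theta\ge0$. By Birkhoff's theorem \cite{Birkhoff}, a matrix $J>0$ contracts it by a factor $\tau<1$ that can be chosen locally uniformly in $J$.

\section{Conservatism of polyhedral and periodic dwell-time conditions}\label{sec:main}

We first state the volume estimates, and then the result on worst-case sequences from which they follow.

\begin{theorem}[Volume of the undetected systems]\label{th:volume}
Let $n\ge14$ and $d=\lfloor n/2\rfloor-6$. For every sufficiently large $R$, there exist $c,C>0$ such that the following statements hold for all $N,q\ge1$:
\begin{enumerate}[(a)]
\item The stable systems that no certificate of size $N$ proves stable satisfy
\[
cN^{-2/d}\le\vol\{(A,J)\in\mathcal{S}_R:\ \hat\rho<1\le\gamma_N\}\le CN^{-2/(n-1)}.
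\]
\item The unstable systems that no sequence of period at most $q$ detects satisfy
\[
cq^{-2-4/d}\le\vol\{(A,J)\in\mathcal{S}_R:\ \rho_q<1<\hat\rho\}\le Cq^{-1}.
\]
\end{enumerate}
\end{theorem}

Summing the tail estimate in (a) gives the following consequence.

\begin{corollary}[Average size]
Under the same assumptions, draw $(A,J)$ uniformly among the stable systems of $\mathcal{S}_R$, and let $N^*$ be the least size of a certificate of rate less than one. The moments of $N^*$ of order less than $2/(n-1)$ are finite, and those of order at least $2/d$ are infinite. In particular, $N^*$ has infinite mean when $n\ge16$.
\end{corollary}

\begin{theorem}[Worst-case sequences with $d$ frequencies]\label{th:tori}
Let $d\ge1$ and $n\ge2d+12$. There is a compact set $\mathcal{G}\subset\mathcal{S}$ of positive Lebesgue measure such that the following statements hold for every $(A,J)\in\mathcal{G}$ and some $c>0$:
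\begin{enumerate}[(a)]
\item There are a nonresonant $\alpha\in\R^d$ and an analytic function $\Theta:\TT^d\to\mathcal{T}$ such that the sequences $T_k=\Theta(\phi+k\alpha)$, $\phi\in\TT^d$, are pairwise distinct and satisfy $\|\Phi_k\|\ge c\hat\rho^k$. Conversely, if $\hat\rho^{-k}\Phi_k$ does not tend to zero along an admissible sequence, then every accumulation point of its shifts is one of these sequences.
\item $\gamma_N\ge\hat\rho\,(1+cN^{-2/d})$ for all $N\ge1$.
\item $\rho_q\le\hat\rho\,(1-cq^{-2-4/d})$ for all $q\ge1$.
\end{enumerate}
\end{theorem}

This theorem is the combination of Theorem \ref{th:critical} and Theorem \ref{th:example} below.\\

\noindent\textbf{Proof of Theorem \ref{th:volume}.} Use polar coordinates in $J$. By Proposition \ref{prop:upper} and homogeneity, the two sets meet each ray within an interval of length $O(N^{-2/(n-1)})$ and $O(q^{-1})$, respectively. This gives the upper bounds.

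For the lower bounds, pass to a compact subset of $\mathcal{G}$ of positive measure on which Theorem \ref{th:tori}, (b) and (c), hold with the same $c<1$. The rays through this subset form a set of positive measure. Their points with $1/2\le\hat\rho\le2$ belong to $\mathcal{S}_R$ for large $R$. On each ray, the points with $(1+cN^{-2/d})^{-1}\le\hat\rho<1$ belong to the first set, and those with $1<\hat\rho<1+cq^{-2-4/d}$ belong to the second.\hfill$\diamondsuit$

\begin{remark}
The lower bounds concern convex polyhedral functions, counted by facets or by vertices. They make no claim about polynomial Lyapunov functions, nonconvex piecewise linear functions, or polytopes described as projections of other polytopes. They also use the continuum of admissible dwell-times and do not bear on Maesumi's conjecture for finite sets of matrices.
\end{remark}

\section{Bifurcation of optimal tori}\label{sec:tori}

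This section deals with the minimization of an average transition cost. The result is stated in Section \ref{sec:statement}. Its proof, in Section \ref{sec:proofbif}, combines the normal form of Section \ref{sec:nf} with the iteration of Section \ref{sec:kam}.

\subsection{Assumptions and result}\label{sec:statement}

Let $\zeta=(y,z)\in\mathbb{C}^d\times\R^{m-2d}$. Let $L_p(\zeta,\zeta')$ be a real cost that is real analytic in $(\zeta,\zeta',p)$ near the origin, where $p$ is a finite-dimensional parameter. Let $\omega^0\in\R^d$ be nonresonant and $\Omega=\diag(e^{\ii\omega^0})$. Our first assumption is the following.
\begin{description}
\item[(H1)] The Taylor expansion of $L_0$ starts with a positive definite quadratic form in $(y'-\Omega y,z,z')$.
\end{description}
Thus $d$ oscillations cost nothing to second order. Their cost to fourth order is
\begin{equation}\label{eq:b}
b(s)=\inf\ \liminf_{a\downarrow0}\ a^{-4}\liminf_{k\to\infty}\frac1k\sum_{j<k}L_0(\zeta_j,\zeta_{j+1}),\qquad s\in\R^d_{\ge0}.
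\end{equation}
The infimum is over the families of sequences such that $\zeta_j=(a\Omega^j\sqrt s,0)+O(a^2)$ uniformly in $j$. Proposition \ref{prop:nf} shows that $b$ is a quadratic form.

By (H1), the function $L_p(\zeta,\zeta)$ has a unique critical point $\zeta_p$ near zero. For $\vartheta\in\R$, let $\Delta(p,\vartheta)$ be the determinant of the Hermitian form obtained by evaluating the Hessian of $L_p$ at $(\zeta_p,\zeta_p)$ on the vectors $(\xi,e^{\ii\vartheta}\xi)$, $\xi\in\mathbb{C}^m$. The function $\Delta(0,\cdot)$ is nonnegative and vanishes at each $\omega^0_j$, and so its derivative vanishes there too.
\begin{description}
\item[(H2)] The quadratic form $b$ is positive definite on $\R^d$.
\item[(H3)] The $2d$ linear forms $\partial_p\Delta(0,\omega^0_j)$ and $\partial_p\partial_\vartheta\Delta(0,\omega^0_j)$ are linearly independent.
\end{description}

\begin{theorem}\label{th:bif}
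Assume (H1)--(H3). There exist a neighborhood $U$ of zero and $C>0$ with the following property. For every small $a>0$, the ball $|p|\le Ca$ contains a compact set of positive measure of parameters for which
\begin{equation}\label{eq:diss}
L_p(\zeta,\zeta')+V(\zeta)-V(\zeta')-\beta\ \ge\ c_a\dist\big((\zeta,\zeta'),\Gamma\big)^2\qquad\text{on }U\times U,
\end{equation}
with equality on $\Gamma=\{(K(\phi),K(\phi+\omega)):\phi\in\TT^d\}$. Here $c_a>0$, and the data $V,\beta,K,\omega$ depend on $p$ and satisfy the following:
\begin{enumerate}[(a)]
\item $V$ is continuous, $|V(\zeta)|\le C(|\zeta|+a)$ and $|\beta|\le Ca$;
\item $K:\TT^d\to U$ is an analytic embedding and $|K|\le Ca$;
\item $\omega$ is nonresonant and $|q\omega|_\TT\ge c_aq^{-2/d}$ for all integers $q\ge1$.
\end{enumerate}
\end{theorem}

\subsection{Normal form}\label{sec:nf}

A cost is called \emph{equivalent} to $L$ if it has the form
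\[
L_p(\Psi_p(\zeta),\Psi_p(\zeta'))+V_p(\zeta)-V_p(\zeta')-\beta(p),
\]
where the data are analytic, $\Psi_0(\zeta)=\zeta+O(|\zeta|^2)$ and $V_0(0)=\beta(0)=0$. Equivalence preserves $b$ and multiplies $\Delta$ by a positive analytic function of $p$. It therefore preserves (H2) and (H3). We write $s(y)=(|y_1|^2,\ldots,|y_d|^2)$.

\begin{proposition}\label{prop:nf}
Under (H1), $b$ is the restriction of a quadratic form. Under (H1)--(H3) and for every $k_0\ge5$, the cost $L$ is equivalent to
\begin{equation}\label{eq:nf}
\tilde L=Y^\T S(\zeta,\zeta',p)Y+O\big(|(\zeta,\zeta',p)|^{k_0}\big),\qquad Y=\big(y'-e^{\ii\varpi(p)}y,\ z,\ z',\ s(y)-\mu(p)\big),
\end{equation}
where $S,\varpi,\mu$ are analytic, $S(0)$ is positive definite, $\varpi(0)=\omega^0$, $\mu(0)=0$, and $p\mapsto(\varpi,\mu)$ is a submersion at zero.
\end{proposition}
\begin{proof}
Put $X=(y'-e^{\ii\varpi(p)}y,z,z')$, starting with $\varpi=\omega^0$, and let $X^\T QX$ be the form in (H1). Expand the cost in $(y,X,p)$, giving weight one to $y$ and weight two to $X$ and $p$. Suppose that no term has weight less than $\min(j,4)$. The following operations use weighted homogeneous polynomials. They leave the weights below $j$ unchanged and act as indicated at weight $j$.
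\begin{enumerate}[(i)]
\item The choice $V_p=W(y,p)$, of weight $j$, adds $W-W\circ\Omega$. By nonresonance, this can remove every monomial free of $X$, except the monomials in $(s(y),p)$.
\item For $j\ge4$, substitute $(y+\psi_1(y,p),z+\psi_2(y,p))$ for $(y,z)$ and add $\chi_1(p)$ to $\varpi$, where $\psi_1,\psi_2$ have weight $j-2$ and $\chi_1$ has weight $j-3$. This adds $2X^\T Q\Xi$, and also terms free of $X$ if $j=4$, where
\[
\Xi=(\psi_1\circ\Omega-\Omega\psi_1+\ii\diag(\chi_1)\Omega y,\ \psi_2,\ \psi_2\circ\Omega).
\]
\item For $j\ge4$, the choice $V_p=\psi_3(y,p)^\T z+\chi_2(p)^\T s(y)$, where $\psi_3$ has weight $j-2$ and $\chi_2$ has weight $j-3$, adds $X^\T\Xi'$, where
\[
\Xi'=(-2\diag(\chi_2)\Omega y,\ \psi_3,\ -\psi_3\circ\Omega).
\]
\end{enumerate}

For the moment, allow $\chi_1$ and $\chi_2$ to be polynomials in $(s(y),p)$. On the vector polynomials in $(y,p)$ of weight $j-2$, use the inner product that sums, over the monomials in $p$, the $L^2$ products of their coefficients on the sphere $|y|=1$. The monomials missed by the $i$-th entry of $\psi_1\circ\Omega-\Omega\psi_1$ are $y_i$ times the monomials in $(s(y),p)$. The terms in $\chi_1$ and $\chi_2$ supply two orthogonal real directions for each of them. Hence the $\Xi'$ form the orthogonal complement of the $\Xi$. Since $Q$ is positive definite, every vector polynomial of weight $j-2$ can be written as $2Q\Xi+\Xi'$.

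\textbf{Weights at most four.} By (H1), the terms of weight at most three are linear in $p$, cubic in $y$ or bilinear in $(y,p)$. They are removed by $\beta$ and (i). At weight four, $\chi_1=\chi_2=0$ by parity. Thus (ii) and (iii) remove the terms linear in $X$, and (i) then leaves $X^\T QX$ plus a quadratic form in $(s(y),p)$. Let $s^\T\mathsf{B}s$ be its value at $p=0$. Along the sequences in \eqref{eq:b} we have $X=O(a^2)$, and $X=0$ is allowed. Therefore $b(s)=s^\T\mathsf{B}s$.

Under (H2), we complete the square and adjust $\beta$. The terms of weight four become $X^\T QX+e^\T\mathsf{B}e$, where $e=s(y)-\mu_1(p)$ and $\mu_1$ is linear. We set $\mu=\mu_1$ and $S=\diag(Q,\mathsf{B})$.

\textbf{Higher weights.} Suppose that the cost is $Y^\T SY$ plus terms of weight at least $j\ge5$. Solve for the terms of weight $j$ linear in $X$ as above, and then replace $s(y)$ by $\mu_1(p)$ in $\chi_1$ and $\chi_2$. The operations (ii) and (iii) are now admissible. They leave only multiples of products of an entry of $X$ and an entry of $e$.

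After (i), the terms of weight $j$ free of $X$ form a polynomial in $(e,p)$. Its part free of $e$ is removed by $\beta$. Its part linear in $e$ is removed by a correction of $\mu$ of weight $j-2$, since $\mathsf{B}$ is invertible. All remaining terms of weight $j$ are at least quadratic in $(X,e)$. They are absorbed in $S$ up to higher weights, without changing $S(0)$. Continuing up to weight $2k_0$ gives \eqref{eq:nf}.

\textbf{Submersion.} Suppose that the differentials of $\varpi$ and $\mu$ vanish in a direction $p_1$. For $p=tp_1$, the critical point of $\tilde L_p(\zeta,\zeta)$ is $O(t^2)$. Up to $O(t^2)$, the Hessian there is positive semidefinite and vanishes on $\{y'=\Omega y,\ z=z'=0\}$. Hence $\Delta$ and $\partial_\vartheta\Delta$ are $O(t^2)$ at $(tp_1,\omega^0_j)$. By (H3), such directions lie in a subspace of codimension $2d$, which proves the claim.
\end{proof}

\subsection{Persistence of a minimizing torus}\label{sec:kam}

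Fix $\omega\in\R^d$. A pair of points $(\phi,r),(\phi',r')$ of $\TT^d\times\R^l$ is described by $\phi$ and $Z=(\xi,r,r')$, where $\xi=\phi'-\phi-\omega$. We use the complex domains
\[
\mathcal{D}(\sigma)=\{|\mathrm{Im}\,\phi|<\sigma,\ |\mathrm{Im}\,\phi'|<\sigma,\ |Z|<\sigma\}
\]
and write $g^\pm=g(\cdot\pm\omega)$. A map $\mathsf{T}(\phi,r)=(\phi+f(\phi),r+g(\phi))$ acts on both points of a pair. A \emph{null cost} is a function
\[
\mathsf{N}=\beta+\kappa^\T\xi+V(\phi',r')-V(\phi,r),\qquad V=V_0(\phi)+V_1(\phi)^\T r.
\]
Then $\mathsf{N}\circ\mathsf{T}$ is also a null cost, with the same $\beta$ and $\kappa$ and with $V\circ\mathsf{T}+\kappa^\T f$ in place of $V$.

\begin{proposition}\label{prop:kam}
There are constants $C_0,C_1$, depending only on $d$ and $l$, with the following property. Let $B\ge2$, $0<\epsilon\le B^{-C_0}$ and $\sigma=B^{-C_1}$. Let $F(\phi,Z)$ be holomorphic and bounded by $B$ on $\mathcal{D}(1/B)$, and real at real points. Assume that
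\begin{enumerate}[(i)]
\item $|e^{\ii k^\T\omega}-1|\ge B^{-1}|k|^{-d-1}$ for all $k\in\mathbb{Z}^d\setminus\{0\}$;
\item $|F(\phi,0)|+|\partial_ZF(\phi,0)|\le\epsilon$ for $|\mathrm{Im}\,\phi|<1/B$;
\item the eigenvalues of $\partial_Z^2F(\phi,0)$ are at least $1/B$ for real $\phi$.
\end{enumerate}
Then there exist $\mathsf{T}$ and $\mathsf{N}$ such that $F\circ\mathsf{T}-\mathsf{N}\ge|Z|^2/(4B)$ on the real part of $\mathcal{D}(\sigma)$, with equality at $Z=0$. The data $f,g,V_0,V_1,\beta,\kappa$ are real at real points, holomorphic and bounded by $\sqrt\epsilon$ for $|\mathrm{Im}\,\phi|<\sigma$. The vector $\kappa$ depends continuously on $F$.
\end{proposition}
\begin{proof}
By Cauchy's estimates, choose $C_1$ so that $\partial_Z^2F(\phi,Z)$ is within $1/(4B)$ of $\partial_Z^2F(\mathrm{Re}\,\phi,0)$ on $\mathcal{D}(3\sigma)$.

\textbf{One step.} Consider a function
\[
F=F_0(\phi)+F_1(\phi)^\T Z+\tfrac12Z^\T F_2(\phi)Z+O(|Z|^3)
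\]
on $\mathcal{D}(\sigma')$, $2\sigma<\sigma'\le3\sigma$. Assume that $|F|\le2B$, $|F_0|+|F_1|\le\epsilon$, and that the Hermitian part of $F_2$ is at least $1/(2B)$. Let $\delta<\sigma'-2\sigma$. We write $O_j$ for a quantity bounded, with its first two derivatives, by $(B/\delta)^C\epsilon^j$, where $C=C(d,l)$. Each estimate shrinks the domain by a fixed fraction of $\delta$, and $\epsilon$ is assumed smaller than a large power of $\delta/B$.

Let $\beta$ be the mean of $F_0$. By (i) and Fourier expansion, the equation $V_0^+-V_0=F_0-\beta$ has a solution $V_0=O_1$. Put $\tilde F_1=F_1-(\nabla V_0^+,0,0)$, and define
\[
\mathsf{P}(h_1,h_2,h_3)=\Big(h_1-\mathrm{mean}(h_1),\ \tfrac12(h_2+h_3^-),\ \tfrac12(h_2^++h_3)\Big).
\]
This operator preserves holomorphy and reality. It is an orthogonal projection in $L^2$ of each torus $\{\mathrm{Im}\,\phi=\mathrm{const}\}$. Its range consists of the triples $(h,g,g^+)$ with $h$ of mean zero, and its kernel of the triples $(\kappa,-V_1,V_1^+)$.

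For $t=1/(2B\sup\|F_2\|^2)$, we have $\|I-tF_2\|^2\le1-t/(2B)$. Therefore
\[
\Xi\mapsto\mathsf{P}\big(\Xi-t(F_2\Xi+\tilde F_1)\big)
\]
is a contraction for the supremum of these $L^2$ norms. Its fixed point $\Xi=(h,g,g^+)$ is $O_1$ by Cauchy's formula and satisfies
\begin{equation}\label{eq:homological}
F_2\Xi+\tilde F_1=(\kappa,-V_1,V_1^+)
\end{equation}
with $\kappa,V_1=O_1$. Finally, solve $f^+-f=h$ with $f=O_1$. This defines $\mathsf{T}$ and $\mathsf{N}$.

The map $\mathsf{T}$ sends $(\phi,0)$ to $(\phi+f,\Xi)$, and its derivative in $Z$ is $(0,I+O_1)$. Thus, at $Z=0$, the value and the $Z$-gradient of $F\circ\mathsf{T}$ are $F_0+O_2$ and $F_1+F_2\Xi+O_2$. By \eqref{eq:homological}, those of $\mathsf{N}$ are $F_0$ and $F_1+F_2\Xi$. On $\mathcal{D}(\sigma'-\delta)$, the function $F\circ\mathsf{T}-\mathsf{N}$ therefore differs from $F$ by $O_1$, and its error is $O_2$ instead of $\epsilon$.

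\textbf{Iteration.} Take $\delta_k=2^{-k-2}\sigma$ and $\epsilon_k=\epsilon^{(3/2)^k}$. If $C_0$ is large, then $(B/\delta_k)^C\le\epsilon_k^{-1/4}$ for all $k\ge0$. By induction, the error at step $k$ is at most $\epsilon_k$ and the corrections are at most $\epsilon_k^{3/4}$. Their sum is less than $1/(4B)$, so the bounds on $F$ and its Hessian persist. By Cauchy's estimates, the composed maps and the accumulated null costs converge uniformly on $\mathcal{D}(\sigma)$, with data bounded by $\sqrt\epsilon$. The limit function and its gradient vanish at $Z=0$, and its Hessian at real points is at least $1/(2B)$. Each step is continuous in $F$ and the convergence is uniform, so $\kappa$ is continuous.
\end{proof}

\subsection{Proof of Theorem \ref{th:bif}}\label{sec:proofbif}

It suffices to treat the normal form \eqref{eq:nf}, since undoing the equivalence preserves the conclusions. The order $k_0$ is chosen large, depending only on $m$ and $d$, and $a$ is then taken small. Constants that depend on $a$ carry the subscript $a$. We use $(\varpi,\mu,p')$ as coordinates for $p$ and fix $\mu\in[a^2,2a^2]^d$ and $|p'|\le a$.

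Let $\mathcal{O}$ be the compact set of $\omega\in\omega^0+[-a,a]^d$ such that
\[
|e^{\ii k^\T\omega}-1|\ge a^3|k|^{-d-1}\quad(k\ne0),\qquad |q\omega|_\TT\ge a^3q^{-2/d}\quad(q\ge1).
\]
These conditions exclude sets of measure $O(a^{d+2})$ and $O(a^{3d})$, so $\mathcal{O}$ has positive measure. Take $\omega\in\mathcal{O}$ and $\varpi=\omega+\lambda$, where $|\lambda|\le a^{k_0/3}$.

\textbf{Step 1: the torus.} Introduce $r=(s(y)-\mu,z)$ and $\phi=\arg y$. Then $Y=0$ exactly at $Z=Z_\lambda:=(\lambda,0,0)$. We have $|(\zeta,\zeta',p)|\le C(a+|Y|^{1/2})$, and $|y_i|$ is of order $a$ when $|Y|\le a^3$. For a small closed ball $U$ independent of $a$, it follows that
\begin{equation}\label{eq:coercive}
\tilde L\ge c|Y|^2-Ca^{k_0}\ \text{ on }U\times U,\qquad |Z-Z_\lambda|\le C|Y|/a\ \text{ if }|Y|\le a^3.
\end{equation}
Put $B=a^{-3}$. In these coordinates, $\tilde L$ is holomorphic and bounded by one on $\mathcal{D}(1/B)$. The term $Y^\T SY$ and its gradient vanish at $Z_\lambda$, where its Hessian is at least $ca^2$ for real $\phi$. The remainder is $O(a^{k_0})$. By Cauchy's estimates, Proposition \ref{prop:kam} applies with $\epsilon=a^{k_0/4}$ if $k_0$ is large.

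Composing its conclusion with $\mathsf{T}^{-1}$ gives a function $V=O(\sqrt\epsilon)$ such that
\begin{equation}\label{eq:tube}
\tilde L+V(\zeta)-V(\zeta')-\beta-\kappa^\T\xi\ge c_a\dist\big((\zeta,\zeta'),\Gamma\big)^2\qquad\text{for }|Z|\le\sigma/2.
\end{equation}
Equality holds on $\Gamma$, which is defined by $K(\phi)=\mathsf{T}(\phi,0)$.

\textbf{Step 2: removal of $\kappa$.} The mean of $\xi$ over $\Gamma$ is zero. Averaging the equality over $\Gamma$ and using \eqref{eq:coercive} gives $\beta\ge ca^2|\lambda|^2-Ca^{k_0}$. Averaging \eqref{eq:tube} over the torus $Z=Z_\lambda$ gives $\beta+\kappa^\T\lambda\le Ca^{k_0}$. Hence $\kappa^\T\lambda<0$ on the sphere $|\lambda|=a^{k_0/3}$. Since $\kappa$ is continuous in $\lambda$, Brouwer's theorem provides a $\lambda$ for which $\kappa=0$. We fix one such value for each $\omega$.

\textbf{Step 3: extension to $U\times U$.} Extend $V$ from $\{|r|\le\sigma/2\}$ to $U$, keeping the bound $O(\sqrt\epsilon)$ and a Lipschitz constant $C_a$. Outside the region of \eqref{eq:tube}, the second inequality in \eqref{eq:coercive} implies $|Y|\ge a^2\sigma$. The left-hand side of \eqref{eq:diss} is there at least $ca^4\sigma^2-Ca^{k_0/8}$. Since $\sigma=a^{3C_1}$, this is positive for large $k_0$. Thus \eqref{eq:diss} holds.

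\textbf{Step 4: measure.} Let $\omega_1,\omega_2\in\mathcal{O}$ give parameters $\varpi_1,\varpi_2$, costs $\tilde L_1,\tilde L_2$ and tori $\Gamma_1,\Gamma_2$. Let $\pi_i$ be the image of the uniform probability on $\TT^d$ under the parametrization of $\Gamma_i$. Its two marginals coincide. Put $\delta^2=\int\dist(\cdot,\Gamma_1)^2d\pi_2$. We claim that every smooth function $H$ on $U\times U$ satisfies
\begin{equation}\label{eq:compare}
\Big|\int H\,d(\pi_2-\pi_1)\Big|\le C_a\|H\|_{C^{2d+3}}\,\delta.
\end{equation}
Indeed, by the Diophantine condition, $H-\int Hd\pi_1=W(\zeta')-W(\zeta)$ on $\Gamma_1$ for a function $W$ with Lipschitz constant $C_a\|H\|_{C^{2d+3}}$. Extend $W$ to $U$ with the same constant. The difference of the two sides is Lipschitz and vanishes on $\Gamma_1$. Integrating it against $\pi_2$ proves the claim.

Using \eqref{eq:diss} for both parameters, and then \eqref{eq:compare}, we get
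\[
c_a\delta^2\le\int\tilde L_1\,d(\pi_2-\pi_1)\le\int(\tilde L_1-\tilde L_2)\,d(\pi_2-\pi_1)\le C_a|\varpi_1-\varpi_2|\,\delta.
\]
Now apply \eqref{eq:compare} to a smooth function that equals $\phi'-\phi$ near all the tori. This gives
\[
|\omega_1-\omega_2|\le C_a\delta\le C_a|\varpi_1-\varpi_2|.
\]
So $\mathcal{O}$ is a Lipschitz image of the set of the selected $\varpi$. That set therefore has outer measure at least $c_a$.

Finally, let $\mu$ and $p'$ vary and take the closure of the set of all selected parameters. It is compact, and it has positive measure by Fubini's theorem. All bounds are uniform for fixed $a$. By the theorems of Montel and Arzel\`a--Ascoli, the conclusions hold on the closure.\hfill$\diamondsuit$

\section{Application to linear positive impulsive systems}\label{sec:imp}

We now treat the dwell-times as inputs that try to maximize the growth of the state. Section \ref{sec:critical} defines the systems from which the tori bifurcate, and Section \ref{sec:extremal} constructs an exact Lyapunov function for nearby systems. The worst-case sequences and the certificates are then analyzed in Section \ref{sec:worst} and Section \ref{sec:poly}.

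\subsection{Critical systems}\label{sec:critical}

Let $(A,J)\in\mathcal{S}$ and let $\bar T$ be interior to $\mathcal{T}$. Suppose that $M=e^{A\bar T}J$ has spectral radius one. Write
\[
M=vw^\T+G,\qquad v,w>0,\quad w^\T v=1,\quad Gv=0,\quad w^\T G=0.
\]
Put $m=n-1$ and $u_k=T_k-\bar T$, and let $\bar u_k$ be the truncation of $u_k$ to $[-1,1]$. We normalize a state as $x/w^\T x=v+\zeta$, where $\zeta\in w^\perp\cong\R^m$. One step of the system is then
\begin{equation}\label{eq:proj}
v+\zeta_k=e^{\ell(\zeta_{k-1},u_k)}e^{Au_k}M(v+\zeta_{k-1}),\qquad \ell(\zeta,u)=-\log w^\T e^{Au}M(v+\zeta).
\end{equation}
Starting from $\zeta_0=0$, the sum of the costs $\ell$ is $\Lambda(u_1,\ldots,u_k)=-\log w^\T\Phi_kv$.

Since $J>0$ and $e^A>0$, every nonzero nonnegative state is mapped in one step into a compact neighborhood $\mathcal{Z}$ of zero on which $v+\zeta>0$. The same set can be used for all nearby systems. Birkhoff's theorem gives
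\begin{equation}\label{eq:contract}
d_H(v+\zeta_k,v)\le\tau\,d_H(v+\zeta_{k-1},v)+C|\bar u_k|.
\end{equation}

Suppose that $w^\T Av=0$. The linearization of \eqref{eq:proj} is then $\zeta_k=G\zeta_{k-1}+Avu_k$, and $\ell$ has no linear part. The quadratic part of $\Lambda$ is the Toeplitz form with symbol
\begin{equation}\label{eq:h}
\begin{split}
h(\vartheta)&=-\tfrac12w^\T A^2v-\sum_{j\ge1}w^\T AG^jAv\cos j\vartheta\\
&=-\tfrac12w^\T A(I-G^2)(I-2G\cos\vartheta+G^2)^{-1}Av.
\end{split}
\end{equation}

\begin{definition}[Critical system]\label{def:critical}
The system is critical with $d$ frequencies if the following conditions hold.
\begin{description}
\item[(C1)] For some $c>0$, $\Lambda(u_1,\ldots,u_k)\ge c\sum_j\bar u_j^4$ for all admissible finite sequences. In particular, $w^\T Av=0$.
\item[(C2)] The zeros of $h$ in $[0,\pi]$ are the entries of a nonresonant vector $\alpha^0\in(0,\pi)^d$, and $h''>0$ at each of them.
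\item[(C3)] On $w^\perp$, the pair $(G,Av)$ is controllable and the pair $(w^\T A,G)$ is observable.
\item[(C4)] The function
\[
b_\Lambda(s)=\inf\ \liminf_{a\downarrow0}\ a^{-4}\liminf_{k\to\infty}\frac1k\Lambda(u_1,\ldots,u_k)
\]
is the restriction to $\R^d_{\ge0}$ of a positive definite quadratic form. The infimum is over the families $u_k=a\sum_i\sqrt{s_i}\cos k\alpha^0_i+O(a^2)$, uniformly in $k$.
\end{description}
\end{definition}

\begin{theorem}\label{th:critical}
Every neighborhood of a critical system with $d$ frequencies contains a compact set of positive measure on which the statements (a), (b) and (c) of Theorem \ref{th:tori} hold.
\end{theorem}

The proof occupies the rest of this section. It uses the following observation.

\begin{remark}[Assignment of the symbol]\label{rem:assign}
By \eqref{eq:h}, $h(\vartheta)=P(\cos\vartheta)/|\det(I-e^{\ii\vartheta}G)|^2$ for a polynomial $P$ of degree less than $m$. Replace $A$ by $A+v\varphi$, where $\varphi$ is a row vector with $\varphi v=0$, and keep $M$ fixed. This leaves $G$ and $Av$ unchanged and adds $\varphi$ to $w^\T A$. If $(G,Av)$ is controllable, the linear map from $\varphi$ to the change of $P$ is injective. By dimension, it is onto the polynomials of degree less than $m$. Note also that (C2) forces $m>2d$, that is, $n\ge2d+2$.
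\end{remark}

\subsection{An exact Lyapunov function}\label{sec:extremal}

Let $p$ be the perturbation of the critical pair $(A,M)$, with $v$, $w$ and $\bar T$ kept fixed. This is an analytic chart of $\mathcal{S}$. We group the inputs in blocks $\mathbf{u}=(u_1,\ldots,u_m)$. A block has a transition matrix $\Phi(\mathbf{u})$, takes a state $\zeta$ to a state $\zeta'$, and has a total cost $\ell_p(\zeta,\mathbf{u})$. Given $V$ and $\beta$, we call
\[
\mathcal{E}_V(\zeta,\mathbf{u})=\ell_p(\zeta,\mathbf{u})+V(\zeta)-V(\zeta')-\beta
\]
its \emph{dissipation}. By controllability, $(\zeta,\mathbf{u})\mapsto(\zeta,\zeta')$ is a local diffeomorphism at the origin. The block cost is therefore locally an analytic function $L_p(\zeta,\zeta')$.

\begin{proposition}\label{prop:hyp}
Under (C1)--(C3), the cost $L$ satisfies (H1) and (H3) with $\omega^0=m\alpha^0$, after a linear change of coordinates and the addition of $W(\zeta)-W(\zeta')$ for a quadratic form $W$. Moreover, $b=mb_\Lambda$. In particular, $b_\Lambda$ is a quadratic form and (C4) is equivalent to (H2).
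\end{proposition}
\begin{proof}
In controllable canonical coordinates, the linearized state is $\zeta_k=(\pi_{k-m+1},\ldots,\pi_k)$, and $u$ is obtained from the scalar sequence $\pi$ by the filter $\det(I-\mathsf{z}G)$, where $\mathsf{z}$ is the unit delay. The quadratic part of the one-step cost is a form in $(\pi_{k-m},\ldots,\pi_k)$ with symbol $P(\cos\vartheta)$. Two such forms with the same symbol differ by $W(\zeta_{k-1})-W(\zeta_k)$ for some quadratic form $W$, because each $\pi_i\pi_j-\pi_{i+1}\pi_{j+1}$ is of this type. Let
\begin{equation}\label{eq:filter}
\mathsf{p}(\mathsf{z})=\prod_{j=1}^d(1-2\mathsf{z}\cos\alpha^0_j+\mathsf{z}^2),\qquad D=\mathsf{p}(\mathsf{z})\pi.
\end{equation}
By (C2), $P(\cos\vartheta)-2\delta|\mathsf{p}(e^{\ii\vartheta})|^2\ge0$ for a small $\delta>0$. By the Fej\'er--Riesz theorem, it equals $|\mathsf{r}(e^{\ii\vartheta})|^2$ for a real polynomial $\mathsf{r}$ of degree less than $m$, which is divisible by $\mathsf{p}$. We may thus take the one-step form to be $2\delta D_k^2+(\mathsf{r}(\mathsf{z})\pi)_k^2$.

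Put $z=(D_{2d+1-m},\ldots,D_0)$, a linear function of $\zeta_0$, so that $z'=(D_{2d+1},\ldots,D_m)$. Sum the one-step forms over a block and add $\delta(|z|^2-|z'|^2)$. The result is nonnegative, and it vanishes exactly when all of $D_{2d+1-m},\ldots,D_m$ vanish. Complete $z$ by coordinates $y$ such that these sequences have inputs $u_k=\mathrm{Re}\sum_jy_je^{\ii k\alpha^0_j}$. This gives (H1).

The sequences of states in \eqref{eq:b} are generated by the inputs in (C4). Conversely, since $G$ is Schur stable, these inputs generate such sequences from suitable initial states. The average cost does not depend on the initial state, so $b=mb_\Lambda$.

To check (H3), restrict $p$ to the perturbations of Remark \ref{rem:assign}. The critical point remains zero and the linearized dynamics are unchanged. The Hermitian form that defines $\Delta(p,m\vartheta)$ acts on the sequences with $\pi_{k+m}=e^{\ii m\vartheta}\pi_k$. It is shift invariant, hence diagonal in the basis of exponentials. Thus $\Delta(p,m\vartheta)$ is a nonzero constant times $\prod_{l=0}^{m-1}P(\cos(\vartheta+2\pi l/m))$. At $p=0$ and $\vartheta=\alpha^0_j$, only the factor $l=0$ vanishes, by nonresonance. By Remark \ref{rem:assign}, the values of $P$ and $P'$ at the $d$ points $\cos\alpha^0_j$ can be varied independently. This proves (H3).
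\end{proof}

We now take $a$ small and $p$ in the set given by Theorem \ref{th:bif}. Let $\mathbf{u}(\phi)$ be the small block that takes $K(\phi)$ to $K(\phi+\omega)$, and let $\hat\Gamma=\{(K(\phi),\mathbf{u}(\phi))\}$. The next result makes the inequality \eqref{eq:diss} global.

\begin{proposition}\label{prop:global}
There is a continuous function $V$ on $\mathcal{Z}$, equal near $K(\TT^d)$ to the function of Theorem \ref{th:bif}, such that
\[
\mathcal{E}_V(\zeta,\mathbf{u})\ge c_a\min\big\{1,\dist\big((\zeta,\mathbf{u}),\hat\Gamma\big)^2\big\}
\]
for all $\zeta\in\mathcal{Z}$ and all admissible blocks, with equality on $\hat\Gamma$.
\end{proposition}
\begin{proof}
For the critical system, let $W(x)=\sup e^{c\sum_j\bar u_j^4}w^\T\Phi_kx$. The supremum is over all admissible finite sequences, including the empty one. By (C1), $W(v)=1$. Hence $W$ is finite and convex, and so continuous, on the open orthant. It satisfies $W(e^{Au}Mx)\le e^{-c\bar u^4}W(x)$. By \eqref{eq:contract} and convexity,
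\[
d_H(v+\zeta_k,v)^4\le\tau\,d_H(v+\zeta_{k-1},v)^4+C\bar u_k^4.
\]
Let $V^0(\zeta)$ be $\log W(v+\zeta)$ plus a small positive multiple of $d_H(v+\zeta,v)^4$. Then $V^0(0)=0$, and $\mathcal{E}_{V^0}\ge c(|\zeta|^4+\sum_j\bar u_j^4)$ when $p=0$ and $\beta=0$.

Let $V^1$ be a continuous extension of the function of Theorem \ref{th:bif}. Let $\mathcal{U}$ be a compact neighborhood of $(\zeta,\mathbf{u})=0$, independent of $a$, on which \eqref{eq:diss} applies. Choose $\delta>0$ so that the above lower bound is at least $4\delta$ outside $\mathcal{U}$. By Theorem \ref{th:bif}, (a), there is a fixed smaller neighborhood $\mathcal{U}'$ on which $|V^1-V^0|<\delta$ at both $\zeta$ and $\zeta'$, for all small $a$.

As $a\to0$, $\mathcal{E}_{V^0}$ converges uniformly on bounded sets to its value for the critical system. Since $A$ is Hurwitz stable, it tends to infinity with $|\mathbf{u}|$, uniformly in $p$. For small $a$, it is therefore at least $3\delta$ outside $\mathcal{U}$ and bounded below by a positive constant on $\mathcal{U}\setminus\mathcal{U}'$. Moreover, $\hat\Gamma$ is interior to $\mathcal{U}'$.

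Let $V$ be the median of $V^0-\delta$, $V^1$ and $V^0+\delta$. On $\mathcal{U}'$ we have $\mathcal{E}_V=\mathcal{E}_{V^1}$. Outside $\mathcal{U}$ we have $\mathcal{E}_V\ge3\delta-2\delta$. The median is monotone and commutes with the addition of constants, so $\mathcal{E}_V\ge\min(\mathcal{E}_{V^0},\mathcal{E}_{V^1})$ on the remaining set. The result follows.
\end{proof}

\subsection{Worst-case and periodic dwell-time sequences}\label{sec:worst}

From now on, the constants may depend on the system. A block multiplies the homogeneous function $\mathcal{V}^*(x)=(w^\T x)e^{V(\zeta)}$ by $e^{-\beta-\mathcal{E}_V}$. Hence $\hat\rho^m=e^{-\beta}$. We divide $J$ by $\hat\rho=1+O(a)$, so that $\hat\rho=1$. The vectors $x^*(\phi)=e^{-V(K(\phi))}(v+K(\phi))$ then satisfy
\begin{equation}\label{eq:xstar}
\Phi(\mathbf{u}(\phi))x^*(\phi)=x^*(\phi+\omega),\qquad \mathcal{V}^*(x^*(\phi))=1.
\end{equation}

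\noindent\textbf{Proof of statement (a).} By \eqref{eq:xstar}, the sequence of blocks $\mathbf{u}(\phi),\mathbf{u}(\phi+\omega),\ldots$ gives a trajectory that does not decay. Drop its first step and group the remaining steps in blocks. The dissipation of the $j$-th new block is a continuous nonnegative function of $\phi+j\omega$, and its sum over $j$ is finite. By equidistribution, it is identically zero.

The shifted trajectory is therefore the one with some phase $g(\phi)$, where $g$ is continuous and $g(\phi+\omega)=g(\phi)+\omega$. By nonresonance, $g(\phi)-\phi$ is a constant $\alpha$, and $m\alpha=\omega$ in $\TT^d$. Thus $\alpha$ is nonresonant and the dwell-times have the stated form, with $\Theta(\phi+\alpha)=\bar T+u_1(\phi)$. If two phases give the same dwell-times, then their normalized trajectories approach each other by Birkhoff's theorem. The phases are equal because $K$ is an embedding.

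Conversely, if $\Phi_k$ does not tend to zero, then the dissipations along the trajectory from $v$ are summable. Every accumulation point of its shifts by whole blocks has zero dissipation and hence lies on $\hat\Gamma$. The other shifts are covered by the preceding paragraph.\hfill$\diamondsuit$\\

Consider now any trajectory in $\mathcal{Z}$. Let $K(\phi_j)$ be a point of the torus nearest to the state after $j$ blocks. Since $K$ is an embedding, $|\phi_{j+1}-\phi_j-\omega|_\TT$ is at most a constant times the distance of the corresponding transition to $\hat\Gamma$. By Proposition \ref{prop:global} and the Cauchy--Schwarz inequality, the first $q$ blocks satisfy
\begin{equation}\label{eq:phase}
\sum\mathcal{E}_V\ \ge\ \frac cq\,|\phi_q-\phi_0-q\omega|_\TT^2.
\end{equation}

\noindent\textbf{Proof of statement (c).} Take a sequence of period $q$ and start from the Perron vector of $\Phi_q$. The normalized state returns after $q$ blocks, so we may take $\phi_q=\phi_0$. By \eqref{eq:phase} and Theorem \ref{th:bif}, (c), we have $-m\log\rho(\Phi_q)\ge cq^{-1-4/d}$. Hence $\rho(\Phi_q)^{1/q}\le1-cq^{-2-4/d}$. The right-hand side increases with $q$, so it also bounds the shorter periods.\hfill$\diamondsuit$

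\subsection{Size of polyhedral certificates}\label{sec:poly}

By \eqref{eq:diss}, the function $V$ lies between two analytic functions of $\zeta$ that agree at $K(\phi)$:
\[
V(K(\phi+\omega))+\beta-L_p(\zeta,K(\phi+\omega))\le V(\zeta)\le V(K(\phi-\omega))-\beta+L_p(K(\phi-\omega),\zeta).
\]
It is thus differentiable at $K(\phi)$, with a gradient that is analytic in $\phi$ and of size $O(a)$. Consequently, $x^*=v+O(a)$ and $\lambda^*(\phi):=\nabla\mathcal{V}^*(x^*(\phi))=w+O(a)$ are analytic, and $\lambda^{*\T}x^*=1$ by homogeneity.

The function $\mathcal{V}^*(\Phi(\mathbf{u})x)-\mathcal{V}^*(x)$ is maximal at $(x^*(\phi),\mathbf{u}(\phi))$. Differentiating it gives
\begin{equation}\label{eq:adjoint}
\lambda^*(\phi+\omega)^\T\Phi(\mathbf{u}(\phi))=\lambda^*(\phi)^\T,\qquad
\lambda^*(\phi+\omega)^\T\partial_{u_i}\Phi(\mathbf{u}(\phi))\,x^*(\phi)=0.
\end{equation}

\begin{proposition}\label{prop:immersion}
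The maps that send $\phi$ to the directions of $\lambda^*(\phi)$ and of $x^*(\phi)$ are immersions of $\TT^d$.
\end{proposition}
\begin{proof}
Apply the dwell-times of phase $\phi$ to the initial state $x^*(\phi')$, and let $x_j$ be the state after $j$ blocks. Its projective distance to $x^*(\phi+j\omega)$ is at most $C\tau^{j}|\phi-\phi'|_\TT$. For a fixed large $q$, we thus have $|\phi_q-\phi-q\omega|_\TT\le\frac12|\phi-\phi'|_\TT$, whereas $\phi_0=\phi'$. By \eqref{eq:phase}, the total dissipation is at least $c|\phi-\phi'|_\TT^2$.

By \eqref{eq:adjoint}, $\lambda^*(\phi+j\omega)^\T x_j$ does not depend on $j$, and its ratio to $\mathcal{V}^*(x_j)$ tends to one. Therefore
\begin{equation}\label{eq:convex}
\lambda^*(\phi)^\T x^*(\phi')\le\exp(-c|\phi-\phi'|_\TT^2),
\end{equation}
with equality on the diagonal. It follows that $(\partial\lambda^*)^\T x^*=0$ and $\lambda^{*\T}\partial x^*=0$, and that $(\partial\lambda^*)^\T\partial x^*=-\lambda^{*\T}\partial^2x^*$ is positive definite. If $\partial\lambda^*\xi$ is a multiple of $\lambda^*$, the first identity shows that this multiple is zero, and definiteness gives $\xi=0$. The argument for $x^*$ is symmetric.
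\end{proof}

\noindent\textbf{Proof of statement (b).} If $\mathcal{V}$ is a certificate for $Je^{A\theta}$, then $\mathcal{V}\circ J$ is one for $e^{A\theta}J$ with the same size and rate. The same holds for the transposed families, so only two families need to be considered.

Let $\mathcal{V}=\max_{i\le N}\lambda_i^\T x$ be a certificate for $e^{A\theta}J$ with rate $\gamma$, and write $\gamma^m=e^\epsilon$. We may assume $0\le\epsilon\le1$. The function
\[
E(\phi)=\epsilon+\log\mathcal{V}(x^*(\phi))-\log\mathcal{V}(x^*(\phi+\omega))
\]
is nonnegative and has mean $\epsilon$. Hence $E\le2\epsilon$ on at least half of the torus. For such a phase, take a piece $\lambda_i$ that is active at $x^*(\phi+\omega)$, and put $\lambda=\lambda_i/\lambda_i^\T x^*(\phi+\omega)$. Then
\begin{equation}\label{eq:almostmax}
\lambda^\T\Phi(\mathbf{u})x^*(\phi)\le e^{2\epsilon}\ \text{ for all admissible }\mathbf{u},\qquad \lambda^\T\Phi(\mathbf{u}(\phi))x^*(\phi)=1.
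\end{equation}

The vectors $\partial_{u_j}\Phi(\mathbf{u}(\phi))x^*(\phi)$ are within $O(a)$ of $G^{m-j}Av$. By (C3), together with $x^*(\phi+\omega)$ they form a basis, uniformly in $\phi$. The rays through $\Phi(\mathbf{u})x^*(\phi)$, for $\mathbf{u}$ near $\mathbf{u}(\phi)$, therefore cover a ball of fixed radius around $x^*(\phi+\omega)$. By \eqref{eq:almostmax}, $\lambda$ is bounded independently of the certificate.

The function of $\mathbf{u}$ in \eqref{eq:almostmax} thus has bounded second derivatives near $\mathbf{u}(\phi)$, and it is within $C\epsilon$ of its supremum at this interior point. Its gradient there is $O(\sqrt\epsilon)$. Comparing with \eqref{eq:adjoint} on the above basis gives
\[
|\lambda-\lambda^*(\phi+\omega)|\le C\sqrt\epsilon.
\]
By Proposition \ref{prop:immersion}, the phases for which the direction of $\lambda^*$ is within $C\sqrt\epsilon$ of a given direction have measure $O(\epsilon^{d/2})$. The $N$ pieces must cover half of the torus, so $N\epsilon^{d/2}\ge c$. Hence $\gamma\ge1+cN^{-2/d}$.

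For the family $e^{A^\T\theta}J^\T$, reverse time and exchange the roles of the two vectors. The trajectory is now
\[
\hat\lambda(\phi)^\T=\lambda^*(\phi+\omega)^\T e^{AT_m}J\cdots Je^{AT_1},\qquad T_j=\bar T+u_j(\phi),
\]
which is positive and satisfies $J^\T\hat\lambda=\lambda^*$. The vector $Jx^*$ takes the place of $\lambda^*$. Since $\hat\lambda(\phi)^\T Jx^*(\phi')=\lambda^*(\phi)^\T x^*(\phi')$, the relations \eqref{eq:adjoint} and \eqref{eq:convex} carry over. The derivatives of the above row vector with respect to the dwell-times are within $O(a)$ of $w^\T AG^{j-1}e^{A\bar T}$, and these are independent by observability. The same argument applies.\hfill$\diamondsuit$\\

This completes the proof of Theorem \ref{th:critical}.

\section{A critical system with $d$ frequencies}\label{sec:example}

The delicate requirement is (C4). The mean of $u_k^4$ along $u_k=\sum_i\sqrt{s_i}\cos k\alpha^0_i$ is $\frac34(\one^\T s)^2-\frac38|s|^2$, which is indefinite for $d\ge2$. A cost $u_k^4$ thus favors a single frequency. We will instead realize a cost close to $3(\text{mean of }u^2)^2-u_k^4$, whose mean is $\frac38|s|^2$. A slow mode computes the mean of $u^2$, a delay line of length $2d$ shapes the symbol $h$, and a cost of order $u_k^6$ penalizes large inputs.

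\begin{theorem}\label{th:example}
For every $d\ge1$, every $n\ge2d+12$ and every interval $\mathcal{T}\subset\R_{>0}$ with nonempty interior, $\mathcal{S}$ contains a critical system with $d$ frequencies.
\end{theorem}

It suffices to treat $\mathcal{T}=\R_{>0}$, because rescaling $A$ moves $\bar T$ to any interior point of the given interval. Fix a nonresonant $\alpha^0\in(0,\pi)^d$. With $\mathsf{p}$ as in \eqref{eq:filter}, write $|\mathsf{p}(e^{\ii\vartheta})|^2=\sum_{j=0}^{2d}c_j\cos j\vartheta$. For $0<\nu<1$, let $\mathsf{q}(s)$ be the mean of
\begin{equation}\label{eq:quartic}
-u_k^4+3(1-\nu)\sum_{j\ge2}\nu^{j-2}u_k^2u_{k-j}^2
\end{equation}
along the above oscillation. It is a quadratic form that tends to $\frac38|s|^2$ as $\nu\to1$. We fix $\nu$ so that $\mathsf{q}$ is positive definite.

\subsection{The matrices}

Consider first the $6\times6$ matrix with $-1$ on the diagonal and $1$ on the subdiagonal. With the first unit vector as input and $\one^\T$ as output, its impulse response is $e^{-u}\sum_{j\le5}u^j/j!$, whose derivative is $-u^5e^{-u}/120$. Add a small positive number to all entries of the matrix and of the input vector. The pair remains controllable, so a small correction of the output vector restores the derivatives of orders $0$ to $5$ at zero. The response changes little in $C^6[-1,\infty)$. We obtain a Hurwitz stable $A_*$ with positive off-diagonal entries, and $v_*,w_*>0$, such that
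\begin{equation}\label{eq:flat}
f(u):=w_*^\T e^{A_*u}v_*=1+O(u^6),\qquad f^{(6)}(0)<0,\qquad f(u)\le1-c\bar u^6\ \text{ for }u\ge-1.
\end{equation}

Let $\iota:\R^{12}\to\R^n$ repeat the last coordinate, and let $\iota':\R^n\to\R^{12}$ average these copies, so that $\iota'\iota=I$. For a small matrix $H>0$ and a large scalar $\varsigma$, the matrix
\[
A^0=\iota\begin{bmatrix}A_*-H&H\\H&A_*-H\end{bmatrix}\iota'-\varsigma(I-\iota\iota')
\]
is Hurwitz stable and has positive off-diagonal entries. It preserves the decomposition $\R^n=E_0\oplus E_1\oplus E_2$, where $E_0=\{\iota(x,x)\}$, $E_1=\{\iota(x,-x)\}$ and $E_2=\ker\iota'$. Put
\[
v=\iota(v_*,v_*),\quad w^\T=\tfrac12(w_*^\T,w_*^\T)\iota',\quad
\tilde v=\iota(v_*,-v_*),\quad \tilde w^\T=\tfrac12(w_*^\T,-w_*^\T)\iota'.
\]
Then $vw^\T+\nu\tilde v\tilde w^\T>0$, $w^\T e^{A^0u}v=f(u)$, and $w^\T$ vanishes on $E_1\oplus E_2$.

The vectors $a_j=(A^0)^jv$, $0\le j\le5$, form a basis of $E_0$. Let $e_1,\ldots,e_{n-12}$ be a basis of $E_2$. Denote by $a_j^*$ and $e_j^*$ the coordinate forms, extended by zero on the other two summands. Define
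\[
G_0=\nu\tilde v\tilde w^\T+\eta\Big(\tilde va_2^*+e_1a_1^*+\sum_{j=1}^{2d-1}e_{j+1}e_j^*\Big).
\]
Fix $\eta>0$ and $\bar T\in(0,1)$ so small that $e^{-A^0\bar T}(vw^\T+G_0)>0$. We consider the systems
\begin{equation}\label{eq:family}
A=A^0+\varepsilon v\varphi,\qquad G=G_0+\varepsilon G_1,\qquad J=e^{-A\bar T}(vw^\T+G),
\end{equation}
where $\varphi v=0$, $G_1v=0$ and $w^\T G_1=0$. They belong to $\mathcal{S}$ for small $\varepsilon$, and $w^\T Av=0$. For $0<\delta\le1$, the nominal values of the parameters are $\varepsilon=0$ and
\[
\varphi=24a_3^*-\delta\Big(2c_0a_1^*+\sum_{j=1}^{2d}c_j\eta^{-j}e_j^*\Big),\qquad
G_1=-\frac{12(1-\nu)}{\eta f^{(6)}(0)}\,a_4\tilde w^\T.
\]
We will choose $\delta$ small, and then $(\varepsilon,\varphi,G_1)$ close to these values with $\varepsilon>0$. The constants below do not depend on these choices unless indicated.

\subsection{Expansion of the cost}

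The range of $G_0$ lies in $E_1\oplus E_2$, so $w^\T e^{A^0u}G_0=0$. Hence $\ell(\zeta,u)=-\log f(u)+\varepsilon\ell^1(\zeta,u)$, where $\ell^1$ is analytic in all variables and parameters and has no constant or linear part in $(\zeta,u)$. Let $\ell^1_4$ be its Taylor polynomial of degree four. Then
\[
\ell(\zeta,u)\ge c\bar u^6+\varepsilon\ell^1_4(\zeta,\bar u)-C\varepsilon(|\zeta|+|\bar u|)^5,\qquad \zeta\in\mathcal{Z},\ u\ge-\bar T.
\]
For $u\le1$, this is Taylor's formula. For $u>1$, it follows from \eqref{eq:flat} and from $e^{-\ell}\le f(u)+C\varepsilon$, which holds because $A^0$ is Hurwitz stable.

Extend a finite input sequence by zero. Choose $\theta<1$ with $\theta^5>\tau$, and put $\hat u_k=\max_{j\ge0}\theta^j|\bar u_{k-j}|$. By \eqref{eq:contract}, $\zeta_k=O(\hat u_k)$ and $\|G^j\|\le C\tau^j$. For $i\le5$, a recursion $r_k=Gr_{k-1}+O(\hat u_k^i)$ starting from zero therefore gives $r_k=O(\hat u_k^i)$.

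Apply this to \eqref{eq:proj}, by induction on $i\le4$. The Taylor term of degree $i$ of $\zeta_k$ in the inputs, evaluated at $\bar u$, is $O(\hat u_k^i)$, and the remainder after it is $O(\hat u_k^{i+1})$. Since $\sum_k\hat u_k^5\le C\|\bar u\|_5^5$, we obtain
\begin{equation}\label{eq:expansion}
\Lambda(u)\ge c\|\bar u\|_6^6+\varepsilon(\Lambda_2+\Lambda_3+\Lambda_4)(\bar u)-C\varepsilon\|\bar u\|_5^5.
\end{equation}
When $|u_k|\le1$ for all $k$, we also have $\Lambda=\varepsilon(\Lambda_2+\Lambda_3+\Lambda_4)+O(\|u\|_5^5)$. Here $\Lambda_i$ is a shift-invariant form of degree $i$. Its coefficients are continuous in the parameters and decay exponentially with the largest lag, uniformly. The symbol of $\Lambda_2$ is $h/\varepsilon$.

At $\varepsilon=0$, Duhamel's formula gives, up to terms of degree at least six,
\[
\ell^1(\zeta,u)=-\int_0^u\varphi e^{A^0t}(v+G_0\zeta)\,dt-w^\T e^{A^0u}G_1\zeta.
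\]
Moreover, $e^{A^0u}v=\sum_{j\le5}u^ja_j/j!+O(u^6)$ and $w^\T e^{A^0u}a_4=f^{(6)}(0)u^2/2+O(u^3)$. To leading order, the states satisfy
\[
e_j^*G_0\zeta_{k-1}=\eta^ju_{k-j}\quad(1\le j\le2d),\qquad \tilde w^\T\zeta_{k-1}=\frac\eta2\sum_{j\ge2}\nu^{j-2}u_{k-j}^2.
\]
At the nominal parameters, $\Lambda_2$ therefore has symbol $\delta|\mathsf{p}|^2$, $\Lambda_3$ is $\delta$ times a fixed form, and $\Lambda_4$ is the sum of \eqref{eq:quartic} over $k$ plus $\delta$ times a fixed form. For parameters close enough to these values, the coefficients of $\Lambda_3$, and those of $\Lambda_4$ minus \eqref{eq:quartic}, are still $O(\delta)$ with uniform exponential decay.

\subsection{Verification of the conditions}

\noindent\textbf{Conditions (C2) and (C3).} Take $\varepsilon>0$ small. An arbitrarily small change of $G_1$ makes $(G,Av)$ controllable and the eigenvalues of $G$ on $w^\perp$ simple and nonzero. The function $h/\varepsilon$ is analytic in the parameters, including at $\varepsilon=0$, and affine in $\varphi$. At $\varepsilon=0$, the variations of $\varphi$ produce all cosine polynomials of degree at most $2d$. A small correction of $\varphi$ therefore restores the $2d$ equalities $h(\alpha^0_j)=h'(\alpha^0_j)=0$. It does not affect controllability.

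By Remark \ref{rem:assign}, a further small change of $\varphi$ adds to $P(x)$ a multiple of $\prod_j(x-\cos\alpha^0_j)^2$. We choose it so that $P$ vanishes at none of the $m$ distinct roots of $\det(I-2xG+G^2)$, which lie outside $[-1,1]$. Then $h$ has $m$ poles as a function of $x=\cos\vartheta$. By \eqref{eq:h}, $w^\T A$ annihilates no eigenvector of $G$ in $w^\perp$, and (C3) follows.

The function $h/\varepsilon$ is close to $\delta|\mathsf{p}|^2$ in $C^2$ and has the same double zeros. Hence $\frac\delta2|\mathsf{p}|^2\le h/\varepsilon\le2\delta|\mathsf{p}|^2$, which proves (C2). With $D=\mathsf{p}(\mathsf{z})u$, it also gives
\begin{equation}\label{eq:L2}
\tfrac\delta2\|D\|_2^2\le\Lambda_2(u)\le2\delta\|D\|_2^2.
\end{equation}

\noindent\textbf{Condition (C1).} For a finitely supported sequence $u$, define $y_k\in\mathbb{C}^d$ by
\begin{equation}\label{eq:interp}
u_{k-l}=\mathrm{Re}\sum_jy_{k,j}e^{-\ii l\alpha^0_j},\qquad 0\le l<2d.
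\end{equation}
Then $y_k-e^{\ii\alpha^0}y_{k-1}=O(|D_k|)$. Consequently, \eqref{eq:interp} holds for every $l\ge0$ up to an error $O(|D_k|+\cdots+|D_{k-l}|)$.

Consider the sum over $k$ of a monomial of degree $i\in\{3,4\}$ in $u_k,\ldots,u_{k-l}$. Replace its factors one at a time using \eqref{eq:interp}. By H\"older's inequality, the error is $O((1+l)\|D\|_2\|u\|_{2i-2}^{i-1})$. What remains is a combination of sums $\Sigma$ of monomials in $y_k$ and its conjugate. Shifting the index gives
\[
\Sigma=e^{\ii r^\T\alpha^0}\Sigma+O\big(\|D\|_2\|u\|_{2i-2}^{i-1}\big),
\]
where $r\in\mathbb{Z}^d$ is zero only for the monomials in $s(y_k)$. By nonresonance, all other sums are of the size of this error. The terms with $r=0$ give the mean of the original monomial along the pure oscillation with squared amplitudes $s(y_k)$, and there are none for $i=3$. Summing over the exponentially decaying coefficients gives
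\begin{equation}\label{eq:L34}
|\Lambda_3(u)|\le C\delta\|D\|_2\|u\|_4^2,\qquad
\Big|\Lambda_4(u)-\sum_k\mathsf{q}(s(y_k))\Big|\le C\delta\|u\|_4^4+C\|D\|_2\|u\|_6^3.
\end{equation}

Apply \eqref{eq:L2} and \eqref{eq:L34} to $\bar u$ and insert them in \eqref{eq:expansion}. By Young's inequality, all error terms, including $C\|\bar u\|_5^5$, are together at most
\[
\tfrac\delta2\|D\|_2^2+C\delta\|\bar u\|_4^4+C_\delta\|\bar u\|_6^6.
\]
For $\varepsilon\le c/C_\delta$, the last term is absorbed by the first term of \eqref{eq:expansion}. Since $\bar u_k^4\le C|s(y_k)|^2$, we obtain
\begin{equation}\label{eq:final}
\Lambda(u)\ge\varepsilon\sum_k\big[\mathsf{q}(s(y_k))-C\delta|s(y_k)|^2\big].
\end{equation}
As $\mathsf{q}$ is positive definite, this proves (C1) for small $\delta$.\\

\noindent\textbf{Condition (C4).} For the inputs in (C4), $s(y_k)=a^2s+O(a^3)$ away from the two ends of the sequence. By \eqref{eq:final}, $b_\Lambda(s)/\varepsilon\ge\mathsf{q}(s)-C\delta|s|^2$. For the pure oscillation, $D$ vanishes away from the ends. The expansion of $\Lambda$, together with \eqref{eq:L2} and \eqref{eq:L34}, then gives $b_\Lambda(s)/\varepsilon\le\mathsf{q}(s)+C\delta|s|^2$.

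By Proposition \ref{prop:hyp}, $b_\Lambda$ is a quadratic form. These two estimates on the orthant show that the coefficients of $b_\Lambda/\varepsilon$ and $\mathsf{q}$ differ by $O(\delta)$. Hence $b_\Lambda$ is positive definite for small $\delta$. This proves Theorem \ref{th:example}, and with it Theorem \ref{th:tori}.\hfill$\diamondsuit$

\section{Conclusion}

For strictly positive impulsive systems with Hurwitz stable flow in dimension $n\ge14$, the volume of the stable systems missed by polyhedral certificates of size $N$ decays polynomially in $N$, with an exponent of order $1/n$. The reason is that worst-case dwell-time sequences with about $n/2$ independent frequencies occur on a set of systems of positive measure.

A factor of about two remains between the exponents of the upper and lower bounds. By Remark \ref{rem:assign}, critical systems as defined here cannot close this gap, and tori of higher dimension would have to arise in another way. The smallest dimension in which the expected size becomes infinite is also left open. Other natural questions concern positive switched systems, stabilization, and whether polynomial Lyapunov functions avoid the slow convergence proved here.

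\begin{thebibliography}{99}

\bibitem{Farina} L.~Farina and S.~Rinaldi. \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{Briat17} C.~Briat. Dwell-time stability and stabilization conditions for linear positive impulsive and switched systems. arXiv:1608.02741, 2016.

\bibitem{BriatKhammash} C.~Briat and M.~Khammash. Simple interval observers for linear impulsive systems with applications to sampled-data and switched systems. arXiv:1703.03950, 2017.

\bibitem{Briat20} C.~Briat. Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems. arXiv:2005.01771, 2020.

\bibitem{BlanchiniColaneri} F.~Blanchini and P.~Colaneri. Vertex/plane characterization of the dwell-time property for switching linear systems. In \emph{49th IEEE Conference on Decision and Control}, pages 3258--3263, 2010.

\bibitem{BCV} F.~Blanchini, P.~Colaneri, and M.~E. Valcher. Switched positive linear systems. \emph{Foundations and Trends in Systems and Control}, 2:101--273, 2015.

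\bibitem{CGPS} Y.~Chitour, N.~Guglielmi, M.~Sigalotti, and V.~Protasov. Switching systems with dwell time: computation of the maximal Lyapunov exponent. arXiv:1912.10214, 2019.

\bibitem{Wirth} F.~Wirth. A converse Lyapunov theorem for linear parameter-varying and linear switching systems. \emph{SIAM Journal on Control and Optimization}, 44:210--239, 2005.

\bibitem{BFP} C.~Briat, F.~Ferrante, and C.~Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.

\bibitem{MBC} P.~Mason, U.~Boscain, and Y.~Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM Journal on Control and Optimization}, 45:226--245, 2006.

\bibitem{AhmadiJungers} A.~A. Ahmadi and R.~M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.

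\bibitem{BouschMairesse} T.~Bousch and J.~Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. \emph{Journal of the American Mathematical Society}, 15:77--111, 2002.

\bibitem{BochiLaskawiec} J.~Bochi and P.~Laskawiec. Spectrum maximizing products are not generically unique. arXiv:2301.12574, 2023.

\bibitem{GuglielmiProtasov} N.~Guglielmi and V.~Protasov. Exact computation of joint spectral characteristics of linear operators. arXiv:1106.3755, 2011.

\bibitem{Morris} I.~D. Morris. A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory. arXiv:0906.0260, 2009.

\bibitem{BochiMorris} J.~Bochi and I.~D. Morris. A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems. arXiv:2601.05863, 2026.

\bibitem{Aubry} S.~Aubry. The twist map, the extended Frenkel--Kontorova model and the devil's staircase. \emph{Physica D}, 7:240--258, 1983.

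\bibitem{Kolmogorov} A.~N. Kolmogorov. On conservation of conditionally periodic motions for a small change in Hamilton's function. \emph{Doklady Akademii Nauk SSSR}, 98:527--530, 1954.

\bibitem{Moser} J.~Moser. Convergent series expansions for quasi-periodic motions. \emph{Mathematische Annalen}, 169:136--176, 1967.

\bibitem{SalamonZehnder} D.~Salamon and E.~Zehnder. KAM theory in configuration space. \emph{Commentarii Mathematici Helvetici}, 64:84--132, 1989.

\bibitem{delaLlave} R.~de~la Llave. KAM theory for equilibrium states in 1-D statistical mechanics models. \emph{Annales Henri Poincar\'e}, 9:835--880, 2008.

\bibitem{Protasov} V.~Yu. Protasov. The joint spectral radius and invariant sets of linear operators. \emph{Fundamentalnaya i Prikladnaya Matematika}, 2:205--231, 1996.

\bibitem{Bochi} J.~Bochi. Inequalities for numerical invariants of sets of matrices. \emph{Linear Algebra and its Applications}, 368:71--81, 2003.

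\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85:219--227, 1957.

\end{thebibliography}
\end{document}
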